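# Lipschitz Continuity of inf-Projections of Epi-Continuous Semialgebraic Programs after a Change of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a semialgebraic optimization problem depend epi-continuously on a parameter ranging over a closed set. We construct one homeomorphism of the parameter space that makes the inf-projection locally Lipschitz continuous whatever $C^2$ cost is added to the objective, provided the sum is level-bounded locally uniformly in the parameter. Neither convexity nor a constraint qualification is required. For convex problems, the homeomorphism turns epi-continuity into local epi-sub-Lipschitz continuity. If the epigraphs move with rational Hölder order $\alpha<1$, the homeomorphism is Lipschitz and its inverse is locally Hölder of order $\alpha/(2-\alpha)$. This order is optimal, already for two parameters and linear costs.

**Keywords:** inf-projection, marginal function, epi-continuity, sub-Lipschitz continuity, semialgebraic set, change of parameters

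## 1. Introduction

Consider a mathematical program whose data depend on a parameter $u\in\mathbb R^m$:

$$
\begin{aligned}
\min\quad & g(u,x)\\
\text{so that}\quad & f_i(u,x)\le 0,\quad i=1,\dots,s,\\
& f_i(u,x)=0,\quad i=s+1,\dots,s'.
\end{aligned}
$$

We collect the constraints in a function $f:\mathbb R^m\times\mathbb R^n\to\bar{\mathbb R}$, equal to $0$ at feasible pairs and to $\infty$ elsewhere. More generally, $f$ may also carry part of the objective. The *inf-projection* and the set of feasible parameters are

$$
p_g(u)=\inf_x\,\{f(u,x)+g(u,x)\},\qquad U=\{u\mid \operatorname{dom}f(u,\cdot)\neq\emptyset\}.
$$

For level-bounded problems, epi-continuous dependence on $u$ makes the inf-projection continuous [10, Theorem 7.41]. Wets [13] asked what must be added to obtain Lipschitz continuity. He showed that local epi-sub-Lipschitz continuity suffices, and verified it for linear constraints over a polyhedron.

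For curved constraints one usually needs a constraint qualification [5]. For instance, minimizing $x_2$ over the unit disk subject to $x_1=u$ gives $-\sqrt{1-u^2}$, which is not Lipschitz on $[-1,1]$. Here, however, the substitution $u=\sin v$ removes the singularity for all Lipschitz costs at once.

We show that this is a general phenomenon. Suppose that $f$ is proper, lower semicontinuous (lsc) and semialgebraic, that $U$ is closed, and that $u\mapsto f(u,\cdot)$ is epi-continuous relative to $U$. Theorem 3.5 provides a single semialgebraic Lipschitz homeomorphism $h$ of $\mathbb R^m$ with the following properties.

- The function $p_g\circ h$ is locally Lipschitz continuous on $h^{-1}(U)$ for every $C^2$ cost $g$ such that $f+g$ is level-bounded in $x$ locally uniformly in $u$. The cost need not be semialgebraic.
- If the functions $f(u,\cdot)$ are convex, then $v\mapsto f(h(v),\cdot)$ is locally epi-sub-Lipschitz continuous, and $g$ need only be locally Lipschitz.
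- If the epigraphs move with rational Hölder order $\alpha<1$, then $h^{-1}$ can be taken locally Hölder of order $\alpha/(2-\alpha)$.

For level-bounded $f$, epi-continuity is also necessary (Corollary 3.6). The order $\alpha/(2-\alpha)$ cannot be raised in general (Example 3.8). Without convexity, $C^2$ cannot be replaced by $C^1$ (Example 3.9). Both examples rule out all homeomorphisms, semialgebraic or not.

Semialgebraic mappings are known to have Lipschitz properties at generic points [3], and Hölder properties when they are continuous [6]. The closest results I know are the triangulation theorems of Ohmoto and Shiota [7] and Pawłucki [8]. They make finitely many continuous semialgebraic functions differentiable by a homeomorphic reparametrization. Here an infinite-dimensional family of value functions is treated simultaneously, and the distortion of the parameters is bounded optimally.

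Section 2 fixes the terminology and lists the results we use. Section 3 contains the theorem, its proof and the counterexamples. Section 4 treats polynomial constraints and error bounds for stochastic programs.

## 2. The variational setting

We follow the terminology of [10, 13]. The closed Euclidean unit ball is $\mathbb B$. For nonempty closed sets $D,D'$, let

$$
\boldsymbol d_\rho(D,D')=\max_{|z|\le\rho}|d(z,D)-d(z,D')|.
$$

The letter $C$ denotes constants that may change from line to line.

**Definition 2.1** (continuity of mappings). Let $S:U\rightrightarrows\mathbb R^d$ have nonempty closed values on a closed set $U\subset\mathbb R^m$. It is *continuous* if $\boldsymbol d_\rho(S(u'),S(u))\to0$ for all $\rho$ whenever $u'\to u$ in $U$. It is *sub-Hölder of order $\alpha$* if for each $\rho$ there is $\kappa$ such that

$$
\boldsymbol d_\rho(S(u),S(u'))\le\kappa|u-u'|^\alpha\qquad\text{for all }u,u'\in U\cap\rho\mathbb B .
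$$

The mapping $u\mapsto f(u,\cdot)$ is *epi-continuous*, or *epi-Hölder of order $\alpha$*, if $S_f(u)=\operatorname{epi}f(u,\cdot)$ has the corresponding property. Order $1$ gives the local epi-sub-Lipschitz continuity of [13].

**Definition 2.2** (costs). A locally Lipschitz function $g:\mathbb R^m\times\mathbb R^n\to\mathbb R$ is an *admissible cost* for $f$ if $f+g$ is level-bounded in $x$ locally uniformly in $u$. This means that all the sets $\{(u,x)\mid |u|\le\rho,\ (f+g)(u,x)\le\rho\}$ are bounded. The cost is *semiconcave* if for each $\rho$ there is $\lambda$ such that $g(u,\cdot)-\lambda|\cdot|^2$ is concave on $\rho\mathbb B$ whenever $|u|\le\rho$.

Every $C^2$ cost is semiconcave.

A set is *semialgebraic* if it is a finite union of solution sets of finite systems of polynomial equations and inequalities. A function or mapping is semialgebraic if its graph is. For extended real-valued functions we use the epigraph. A *family* of sets or functions will always mean one that is semialgebraic jointly with a finite-dimensional index. A property holds *generically* if it holds outside a closed, nowhere dense semialgebraic set.

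**Proposition 2.3** (*semialgebraic calculus*, [2, 4]).

(a) *First-order constructions, including suprema and derivatives, preserve semialgebraicity. A semialgebraic mapping with nonempty values has a semialgebraic selection.*

(b) *A semialgebraic set with empty interior is nowhere dense and has measure zero. Near a generic point, a finite semialgebraic function is $C^1$ and has constant sign ($+$, $-$ or $0$).*

(c) *Consider finitely many families of real functions of one variable, with a common domain for each index. Each domain splits into finitely many points and open intervals, such that on each interval all the functions are $C^1$, monotone and of constant sign. The number of pieces is bounded independently of the index.*

(d) *A finite semialgebraic function on $[0,\infty)$ grows at most polynomially at infinity.*

We shall use the following consequence of (b). Let $\varphi$ be continuous and semialgebraic on $\mathbb R^m\times Z$, with $Z$ open, and suppose $|\nabla_u\varphi|\le\kappa$ generically. Then every $\varphi(\cdot,z)$ is $\kappa$-Lipschitz. Indeed, almost every line in a given direction $(w,0)$ meets the exceptional set in finitely many points. The estimate holds on those lines and extends to the others by continuity.

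**Theorem 2.4** (*Valette's regular vector theorem*, [11, 12]). *Let $\Sigma\subset\mathbb R^m$ be semialgebraic with empty interior. There is a semialgebraic bi-Lipschitz homeomorphism $T$ of $\mathbb R^m$ such that $T(\Sigma)$ lies in the union of the graphs of finitely many semialgebraic Lipschitz functions $\theta_j:\mathbb R^{m-1}\to\mathbb R$.*

**Proposition 2.5** (*continuity implies Hölder continuity*, cf. [6]). *A continuous semialgebraic mapping $S$ with nonempty closed values on a closed set $U$ is sub-Hölder of some rational order $\alpha\in(0,1)$.*

**Proof:** The function $\Delta=|d(z,S(u))-d(z,S(u'))|$ is continuous and semialgebraic on the closed set $U\times U\times\mathbb R^d$. It vanishes wherever $|u-u'|$ does. By Łojasiewicz's inequality in the form [2, Theorem 2.6.6], $\Delta^k=\chi\cdot|u-u'|$ for some integer $k\geq 1$ and some continuous function $\chi$. Take $\alpha=1/(k+1)$. □

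It remains to pass from order $\alpha$ to order $1$ by changing only the parameter.

## 3. Lipschitz continuity

For rational $\beta\in(0,1)$, write $t^{\langle\beta\rangle}=\operatorname{sgn}(t)|t|^\beta$.

**Definition 3.1** (change of parameters). A *Lipschitz coordinate* is a component of a semialgebraic bi-Lipschitz homeomorphism of $\mathbb R^m$. A *change of parameters of order $\beta$* is a Lipschitz homeomorphism $h$ of $\mathbb R^m$ such that each component of $\Psi=h^{-1}$ is a finite sum of terms $y$ and $y^{\langle\beta\rangle}$, where the functions $y$ are Lipschitz coordinates.

Such a map is semialgebraic, and

$$
C^{-1}|u-u'|\le|\Psi(u)-\Psi(u')|\le C\big(|u-u'|+|u-u'|^\beta\big).
$$

We build $\Psi$ from information about lengths of curves.

**Definition 3.2** (gauge fields). A *gauge field* is a semialgebraic function $N:\mathbb R^m\times\mathbb R^m\to[0,\infty]$ such that each $N(u,\cdot)$ is subadditive, absolutely homogeneous and zero at the origin. An *arc* is a $C^1$ semialgebraic map $\gamma$ from an open interval to $\mathbb R^m$. Put

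$$
\ell(\gamma)=\int|\gamma'|\,dt,\qquad \ell_N(\gamma)=\int N(\gamma,\gamma')\,dt .
$$

The field has *order $\beta$* if each family of arcs admits a constant $C$ such that $\ell_N(\gamma)\le C\ell(\gamma)^\beta$ for all its members.

When checking this condition we may assume $0<\ell(\gamma)<\infty$.

**Proposition 3.3** (*straightening a gauge field*). *Let $N$ be a gauge field of order $\beta$ on $\mathbb R^m$. There is a change of parameters $h$ of order $\beta$ whose inverse $\Psi$ satisfies*

$$
|w|+N(u,w)\le C\,|\nabla\Psi(u)w|\qquad\text{for generic }u\text{ and all }w. \tag{1}
$$

**Proof:** It suffices to find a homeomorphism $\Psi$ that satisfies (1) and has components of the prescribed form. Its inverse then has a generically bounded derivative, and so is Lipschitz. We use induction on $m$, the case $m=0$ being trivial.

*Step 1: a pointwise bound.* Let $e_1,\dots,e_m$ be the standard basis and $n_i(u)=N(u,e_i)$. Segments have finite $N$-length, so $n_i$ cannot be infinite on a ball. Hence there is a nonempty, closed, nowhere dense semialgebraic set $\Sigma$ outside which every $n_i$ is finite and $C^1$, and $\partial_in_i$ has locally constant sign.

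Let $0<t<d(u,\Sigma)$. On one of the two segments from $u$ to $u\pm te_i$ we have $n_i\ge n_i(u)$. Applying Definition 3.2 to the family of segments gives $t\,n_i(u)\le Ct^\beta$. By subadditivity,

$$
N(u,w)\le C\,d(u,\Sigma)^{\beta-1}|w|\qquad(u\notin\Sigma). \tag{2}
$$

*Step 2: reduction to graphs.* Take $T$ from Theorem 2.4. Set

$$
\tilde N(u,w)=N\big(T^{-1}(u),\nabla T^{-1}(u)w\big)
$$

on the open set of points near which $T^{-1}$ is $C^1$, and set $\tilde N=0$ elsewhere. An arc $\gamma$ from a given family lies in this open set during a bounded number of intervals. The restrictions of $T^{-1}\circ\gamma$ to these intervals form a family of arcs, of lengths at most $C\ell(\gamma)$. Thus $\tilde N$ has order $\beta$. It also satisfies (2) with $T(\Sigma)$ in place of $\Sigma$.

If $\tilde\Psi$ works for $\tilde N$, then $\tilde\Psi\circ T$ works for $N$. We may therefore assume that $\Sigma$ lies in the union of the graphs of the $\theta_j$.

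Write $u=(\hat u,u_m)$ and define

$$
y_j(u)=u_m-\theta_j(\hat u),\qquad r(u)=\min_j|y_j(u)|,\qquad \psi(u)=u_m+\sum_jy_j(u)^{\langle\beta\rangle}.
$$

Each $y_j$ is a Lipschitz coordinate. Let $\Omega$ be the dense open set where $r>0$ and all $\theta_j$ are $C^1$ near $\hat u$. On $\Omega$ put

$$
N^+(u,w)=N(u,w)+\sum_j|y_j(u)|^{\beta-1}\,|\langle\nabla y_j(u),w\rangle|,
$$

and put $N^+=N$ elsewhere.

The field $N^+$ has order $\beta$. Indeed, the times at which an arc from a given family lies in $\Omega$ split, up to finitely many points, into a bounded number of intervals on which $y_j\circ\gamma$ is monotone. On each of them the $j$th added term integrates to $\beta^{-1}$ times the oscillation of $(y_j\circ\gamma)^{\langle\beta\rangle}$, which is at most $C\ell(\gamma)^\beta$.

Since $r$ is Lipschitz and vanishes on $\Sigma$, we have $r\le C\,d(\cdot,\Sigma)$. So (2) gives

$$
N^+(u,w)\le C\,r(u)^{\beta-1}|w|\qquad(u\in\Omega). \tag{3}
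$$

*Step 3: descent to $\mathbb R^{m-1}$.* For $u\in\Omega$, let $j(u)$ be the first index with $|y_j(u)|=r(u)$. Lift $\hat w\in\mathbb R^{m-1}$ parallel to the corresponding graph:

$$
L_u\hat w=\big(\hat w,\langle\nabla\theta_{j(u)}(\hat u),\hat w\rangle\big).
$$

Define a gauge field on $\mathbb R^{m-1}$ by

$$
\hat N(\hat u,\hat w)=\sup\{N^+(u,L_u\hat w)\mid u=(\hat u,u_m)\in\Omega\},
$$

where an empty supremum is $0$. Selecting a worst point in each fiber is a device borrowed from proofs of the Yomdin–Gromov parametrization lemma; see [9].

We claim that $\hat N$ has order $\beta$. Let $\hat\gamma$ belong to a family of arcs, let $\delta=\ell(\hat\gamma)$, and let $M>0$. We treat $\delta$ and $M$ as additional free indices of the family. At each time with $\hat N(\hat\gamma,\hat\gamma')>0$, select semialgebraically a point $\gamma(t)\in\Omega$ above $\hat\gamma(t)$ such that

$$
N^+(\gamma,L_\gamma\hat\gamma')\ge\tfrac12\min\{M,\hat N(\hat\gamma,\hat\gamma')\}.
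$$

By Proposition 2.3(c), these times form, up to finitely many points, a bounded number of intervals on each of which:

- the index $j=j(\gamma(t))$ is constant;
- the function $\eta=y_j\circ\gamma$ is $C^1$, monotone and of one sign;
- either $|\eta|\ge\delta$ throughout, or $|\eta|<\delta$ throughout.

On such an interval $\gamma=(\hat\gamma,\theta_j\circ\hat\gamma+\eta)$ is an arc, and $\gamma'=L_\gamma\hat\gamma'+\eta'e_m$. All these arcs belong to one family.

If $|\eta|\ge\delta$, then (3) gives

$$
\int N^+(\gamma,L_\gamma\hat\gamma')\,dt\le C\delta^{\beta-1}\ell(\hat\gamma)=C\delta^\beta .
$$

If $|\eta|<\delta$, then $\int|\eta'|\,dt\le\delta$, so $\ell(\gamma)\le C\delta$. Subadditivity, (3) and the order of $N^+$ give

$$
\int N^+(\gamma,L_\gamma\hat\gamma')\,dt\le\ell_{N^+}(\gamma)+C\int|\eta|^{\beta-1}|\eta'|\,dt\le C\delta^\beta .
$$

The constants do not depend on $M$. Summing over the intervals and letting $M\to\infty$ proves the claim.

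*Step 4: the homeomorphism.* Let $\hat\Psi$ be given by the induction hypothesis for $\hat N$, and put

$$
\Psi(u)=(\hat\Psi(\hat u),\psi(u)).
$$

Its components have the prescribed form. Each $\psi(\hat u,\cdot)$ is an increasing bijection of $\mathbb R$. Thus $\Psi$ is a continuous bijection of $\mathbb R^m$, and so a homeomorphism by invariance of domain.

Let $u\in\Omega$ with $\hat u$ generic, and write $w=L_u\hat w+\tau e_m$. We have

$$
\partial_m\psi(u)\ge1+\beta r(u)^{\beta-1},\qquad |\langle\nabla\psi(u),L_u\hat w\rangle|\le C|\hat w|+\hat N(\hat u,\hat w).
$$

The second inequality uses the terms added to $N$ in Step 2. It follows that

$$
\big(1+\beta r(u)^{\beta-1}\big)|\tau|\le|\langle\nabla\psi(u),w\rangle|+C|\hat w|+\hat N(\hat u,\hat w).
$$

Using (3), this inequality and the induction hypothesis, we obtain

$$
\begin{aligned}
|w|+N(u,w)&\le C|\hat w|+\hat N(\hat u,\hat w)+C\big(1+r(u)^{\beta-1}\big)|\tau|\\
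&\le C\big(|\nabla\hat\Psi(\hat u)\hat w|+|\langle\nabla\psi(u),w\rangle|\big).
\end{aligned}
$$

This is (1). □

The next proposition treats infinitely many functions of $u$ at once. Convexity in their index $z$ supplies the required length estimate.

**Proposition 3.4** (*convex kernels*). *Let $U\subset\mathbb R^m$ be nonempty and closed, and let $F:U\times\mathbb R^d\to\mathbb R$ be semialgebraic with every $F(u,\cdot)$ convex. Let $\alpha\in(0,1)$ be rational. Suppose that for each $\rho$ there is $\kappa$ such that*

$$
|F(u,z)-F(u',z)|\le\kappa|u-u'|^\alpha\qquad(u,u'\in U\cap\rho\mathbb B,\ |z|\le\rho).
$$

*Then there is a change of parameters $h$ of order $\beta=\alpha/(2-\alpha)$ such that $F(h(\cdot),z)$ is Lipschitz on bounded subsets of $h^{-1}(U)$, uniformly for $z$ in bounded sets.*

**Proof:** *Step 1: extension to $\mathbb R^m$.* The least possible $\kappa$ and the supremum of $|F|$ on $(U\cap\rho\mathbb B)\times\rho\mathbb B$ are finite, nondecreasing semialgebraic functions of $\rho$. Hence they are at most $C(1+\rho^2)^k$ for some integer $k\ge1$.

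Put $F_0(u,z)=(1+|u|^2)^{-k}F(u,z)$. For a sufficiently large $c$, the convex function $H(z)=c(1+|z|^2)^k$ satisfies

$$
|F_0(u,z)|\le H(z),\qquad |F_0(u,z)-F_0(u',z)|\le H(z)\min\{1,|u-u'|^\alpha\}.
$$

For $|u-u'|\ge1$, the second bound follows from a bound on $|F_0|$. For $|u-u'|\le1$, use that the weight $(1+|u|^2)^{-k}$ has comparable values along $[u,u']$, and that its gradient is bounded by $k$ times the weight.

For $u\in\mathbb R^m$ define, in the manner of McShane,

$$
G(u,z)=\sup_{u'\in U}\Big\{F_0(u',z)+H(z)\big(1-\min\{1,|u-u'|^\alpha\}\big)\Big\}.
$$

This function is semialgebraic, convex in $z$, and equal to $F_0+H$ when $u\in U$. Moreover $|G|\le2H$ and

$$
|G(u,z)-G(u',z)|\le H(z)\min\{1,|u-u'|^\alpha\}. \tag{4}
$$

In particular $G$ is continuous. Let $\mathcal R$ be the dense open set of points near which $G$ is $C^1$. By convexity, $|\nabla_zG|\le C\rho^{2k}$ at points of $\mathcal R$ with $|z|\le\rho$, for every $\rho\ge1$.

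*Step 2: the length estimate.* For $\rho\ge1$ let

$$
N_\rho(u,w)=\sup\{|\langle\nabla_uG(u,z),w\rangle|\ :\ (u,z)\in\mathcal R,\ |z|\le\rho\},
$$

again with $\sup\emptyset=0$. We show that each family of arcs admits a constant $C$, independent of $\rho$, such that

$$
\ell_{N_\rho}(\gamma)\le C\rho^{2k+1}\ell(\gamma)^\beta. \tag{5}
$$

Let $\delta=\ell(\gamma)$ and $M>0$. Wherever $N_\rho(\gamma,\gamma')>0$, select $z(t)\in\rho\mathbb B$ with $(\gamma(t),z(t))\in\mathcal R$ such that

$$
\omega(t):=\langle\nabla_uG(\gamma(t),z(t)),\gamma'(t)\rangle
\quad\text{satisfies}\quad
|\omega|\ge\tfrac12\min\{M,N_\rho(\gamma,\gamma')\}.
$$

Make the selection semialgebraic jointly in $t$, $\rho$, $M$ and the index of $\gamma$. Put $\xi(t)=\nabla_zG(\gamma(t),z(t))$.

Up to finitely many points, the domain of $z$ consists of a bounded number of intervals on which $\omega$ has one sign and all components of $z$ and $\xi$ are $C^1$ and monotone. Let $J$ be a compact subinterval of one of them. On $J$, the lengths of $z$ and $\xi$ are at most $C\rho$ and $C\rho^{2k}$, respectively.

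The derivative of $G(\gamma(t),z(t))$ is $\omega+\langle\xi,z'\rangle$. For $[a,b]\subset J$, the gradient inequalities for $G(\gamma(b),\cdot)$ at $z(b)$ and for $G(\gamma(a),\cdot)$ at $z(a)$ therefore give

$$
\begin{aligned}
G(\gamma(b),z(a))-G(\gamma(a),z(a))&\ge\int_a^b\omega\,dt+\int_a^b\langle\xi(t)-\xi(b),z'(t)\rangle\,dt,\\
G(\gamma(b),z(b))-G(\gamma(a),z(b))&\le\int_a^b\omega\,dt+\int_a^b\langle\xi(t)-\xi(a),z'(t)\rangle\,dt.
\end{aligned}
$$

Since $\omega$ has one sign, (4) implies

$$
\int_a^b|\omega|\,dt\le C\rho^{2k}\min\{1,|\gamma(b)-\gamma(a)|^\alpha\}+\int_a^b|\xi'|\,dt\int_a^b|z'|\,dt. \tag{6}
$$

The integral of $|\gamma'|/\delta+|z'|/\rho+|\xi'|/\rho^{2k}$ over $J$ is at most $C$. Cut $J$ into $\nu$ intervals carrying equal shares of this integral, and sum (6) over them:

$$
\int_J|\omega|\,dt\le C\rho^{2k+1}\Big(\nu\min\{1,(\delta/\nu)^\alpha\}+\frac1\nu\Big).
$$

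Take $\nu=\lceil\delta^{-\beta}\rceil$. If $\delta\ge1$, the bracket equals $2\le2\delta^\beta$. If $\delta<1$, it is at most $3\delta^\beta$, because $\alpha-\beta(1-\alpha)=\beta$. Exhausting the intervals, summing over them and letting $M\to\infty$ proves (5).

*Step 3: conclusion.* The gauge field $N=\sup_{\rho\ge1}\rho^{-2k-3}N_\rho$ is bounded by $\sum_{i\ge1}i^{-2k-3}N_{i+1}$. By (5) it has order $\beta$. Take $h$ from Proposition 3.3. The chain rule and (1) show that

$$
\big|\nabla_v[G(h(v),z)]\big|\le C\rho^{2k+3}
$$

for generic $(v,z)$ with $|z|<\rho$. So $G(h(\cdot),z)$ is Lipschitz with this constant for every $|z|<\rho$. On $h^{-1}(U)$ we have

$$
F(h(v),z)=(1+|h(v)|^2)^k\big(G(h(v),z)-H(z)\big),
$$

and the assertion follows because $h$ is Lipschitz. □

**Theorem 3.5** (*Lipschitz continuity after a change of parameters*). *Let $f:\mathbb R^m\times\mathbb R^n\to\bar{\mathbb R}$ be proper, lsc and semialgebraic. Suppose that $U=\{u\mid\operatorname{dom}f(u,\cdot)\ne\emptyset\}$ is closed and that $u\mapsto f(u,\cdot)$ is epi-continuous on $U$.*

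*Then this mapping is epi-Hölder of some rational order $\alpha\in(0,1)$. For each such $\alpha$ there is a change of parameters $h$ of order $\alpha/(2-\alpha)$ with the following properties.*

(a) *For every semiconcave admissible cost $g$, the function $p_g\circ h$ is finite and Lipschitz on bounded subsets of $h^{-1}(U)$.*

(b) *If every $f(u,\cdot)$ is convex, then $v\mapsto f(h(v),\cdot)$ is locally epi-sub-Lipschitz continuous, and the conclusion of* (a) *holds for every admissible cost.*

**Proof:** Proposition 2.5, applied to $S_f$, provides $\alpha$. For $z\in\mathbb R^{n+1}$, let $\Delta(u,z)=d(z,S_f(u))$. By Asplund's identity

$$
|z|^2-\Delta(u,z)^2=\sup_{\zeta\in S_f(u)}\{2\langle z,\zeta\rangle-|\zeta|^2\},
$$

the left side is convex in $z$, whether or not $S_f(u)$ is convex. It satisfies the hypotheses of Proposition 3.4, which provides $h$. In the convex case we instead apply that proposition to $\Delta$, which is then itself convex in $z$.

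In both cases $\Delta(h(\cdot),z)^2$ is Lipschitz on bounded sets, uniformly for bounded $z$. In the convex case so is $\Delta(h(\cdot),z)$, which proves the first assertion of (b). Note that $h$ has been chosen without reference to a cost.

Now let $g$ be admissible and let $K\subset U$ be compact. For $\zeta=(x,t)$ put $c(u,\zeta)=t+g(u,x)$, so that

$$
p_g(u)=\inf\{c(u,\zeta)\mid\zeta\in S_f(u)\}.
$$

Since $\Delta(\cdot,0)$ is bounded on $K$, the function $p_g$ is bounded above there. By admissibility and lower semicontinuity, minimizers $x_u$ exist and stay bounded for $u\in K$. Also, $f$ is bounded below on compact sets. Hence there is $\rho$ such that

$$
\zeta_u:=(x_u,f(u,x_u))\in\rho\mathbb B\qquad(u\in K).
$$

Let $R=3\rho+2$, and let $\kappa$ be a Lipschitz constant of $c$ on $K\times R\mathbb B$. If $|z|\le\rho+1$ and $u'\in K$, then $\Delta(u',z)\le2\rho+1$. So every point of $S_f(u')$ nearest to $z$ lies in $R\mathbb B$.

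To prove (a), let $g$ be semiconcave. There is $\lambda>0$ such that each $u\in K$ admits a vector $\xi$, with $|\xi|\le2\lambda$, for which

$$
c(u,\zeta)\le p_g(u)+\langle\xi,\zeta-\zeta_u\rangle+\lambda|\zeta-\zeta_u|^2\qquad(\zeta\in R\mathbb B).
$$

Set $z=\zeta_u-\xi/(2\lambda)$. Then $|z|\le\rho+1$, and the inequality becomes

$$
c(u,\zeta)\le p_g(u)+\lambda\big(|\zeta-z|^2-|\zeta_u-z|^2\big). \tag{7}
$$

First take for $\zeta$ a point of $S_f(u)$ nearest to $z$. Since $c(u,\zeta)\ge p_g(u)$, (7) shows that $|\zeta_u-z|=\Delta(u,z)$. Next take for $\zeta$ a point of $S_f(u')$ nearest to $z$, where $u'\in K$. Then

$$
p_g(u')\le c(u',\zeta)\le p_g(u)+\lambda\big(\Delta(u',z)^2-\Delta(u,z)^2\big)+\kappa|u'-u|.
$$

With $u=h(v)$ and $u'=h(v')$, the last two terms are at most $C|v'-v|$. Exchanging $u$ and $u'$ proves (a).

For the rest of (b), let $\zeta$ be the point of $S_f(u')$ nearest to $\zeta_u$. Then

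$$
|\zeta-\zeta_u|=\Delta(u',\zeta_u)-\Delta(u,\zeta_u)\le C|v'-v|.
$$

As in the proof of [13, Theorem 3.4], we get $p_g(u')-p_g(u)\le c(u',\zeta)-c(u,\zeta_u)\le C|v'-v|$, and conclude by symmetry. □

**Corollary 3.6** (*characterization of epi-continuity*). *Let $f$ be proper, lsc, semialgebraic and level-bounded in $x$ locally uniformly in $u$, and let $U$ be closed. Then $u\mapsto f(u,\cdot)$ is epi-continuous on $U$ if and only if some homeomorphism $h$ of $\mathbb R^m$ makes $p_g\circ h$ locally Lipschitz on $h^{-1}(U)$ for all admissible $C^2$ costs $g$.*

**Proof:** The theorem gives one implication. Conversely, suppose that $h$ exists. Fix $\bar u\in U$ and $\bar x\in\operatorname{dom}f(\bar u,\cdot)$. For $\lambda\ge1$ the cost $g=\lambda|x-\bar x|^2$ is admissible, so $p_g$ is continuous on $U$. Every $u\in U$ close enough to $\bar u$ therefore admits $x$ with

$$
f(u,x)+\lambda|x-\bar x|^2\le f(\bar u,\bar x)+1/\lambda .
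$$

The hypotheses make $f$ bounded below on $(\bar u+\mathbb B)\times\mathbb R^n$. Hence $|x-\bar x|^2\le C/\lambda$, with $C$ independent of $\lambda$. Letting $\lambda\to\infty$ shows that $S_f$ is inner semicontinuous at $\bar u$ relative to $U$. It is outer semicontinuous because $f$ is lsc. □

For finitely many semialgebraic functions there is no loss of order.

**Corollary 3.7** (*single-valued mappings*). *Let $U$ be nonempty and closed, and let $\varphi:U\to\mathbb R^d$ be semialgebraic and Hölder of rational order $\alpha\in(0,1)$ on bounded sets. There is a change of parameters $h$ of order $\alpha$ such that $\varphi\circ h$ is Lipschitz on bounded subsets of $h^{-1}(U)$.*

**Proof:** Apply Step 1 of Proposition 3.4 to each component, without the variable $z$. This gives a semialgebraic $\alpha$-Hölder map $G$ on $\mathbb R^m$. Let $N(u,w)=|\nabla G(u)w|$ when $G$ is $C^1$ near $u$, and $N=0$ otherwise.

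Along an arc from a given family, the times of the first kind split, up to finitely many points, into a bounded number of intervals on which all components of $G\circ\gamma$ are monotone. Each interval contributes at most $C\ell(\gamma)^\alpha$ to $\ell_N(\gamma)$. Thus $N$ has order $\alpha$. Proposition 3.3 makes $G\circ h$ Lipschitz, and the weight is removed as before. □

This applies, for instance, to a semialgebraic argmin mapping that is single-valued and continuous on a closed set. The loss from $\alpha$ to $\alpha/(2-\alpha)$ in Theorem 3.5 comes from treating all costs together, and it cannot be avoided.

**Example 3.8** (the order is optimal). Let $\alpha\in(0,1)$ be rational, $\beta=\alpha/(2-\alpha)$ and $U=\mathbb B\subset\mathbb R^2$. Put $S(0)=\mathbb B$ and, for $u\in U\setminus\{0\}$,

$$
q(u)=(1+|u|^{2\beta})\frac{u}{|u|},\qquad S(u)=\operatorname{con}\big(\mathbb B\cup\{q(u)\}\big).
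$$

The indicator $f$ of $\operatorname{gph}S$ is convex in $x$ and satisfies the hypotheses of Theorem 3.5 with order $\alpha$. Let $h$ be any homeomorphism of $\mathbb R^2$ such that $p_g\circ h$ is locally Lipschitz for every linear cost $g(x)$. If $h^{-1}$ is Hölder of order $\beta'$ near $0$, then $\beta'\le\beta$.

**Detail.** We first check the order of $S$. Let $\delta=|u-u'|$ and $r=|u'|\le|u|$, and let $u''$ be the projection of $u$ on $r\mathbb B$. The Hausdorff distance between $S(u)$ and $S(u'')$ is at most $|u|^{2\beta}-r^{2\beta}\le C\delta^\alpha$, since $\alpha\le\min\{1,2\beta\}$.

If $r=0$, then $u''=u'$. Otherwise $S(u'')$ and $S(u')$ differ by a rotation through an angle of at most $\pi\delta/(2r)$. In terms of the angle $\phi$ measured from $u'$, the support function of $S(u')$ is $\max\{1,(1+r^{2\beta})\cos\phi\}$. It has oscillation $r^{2\beta}$ and slope at most $2r^\beta$. The distance between the two sets is therefore at most

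$$
\min\{r^{2\beta},\pi r^{\beta-1}\delta\}\le (r^{2\beta})^{1-\alpha}(\pi r^{\beta-1}\delta)^\alpha=(\pi\delta)^\alpha .
$$

Now let $V\subset h^{-1}(U)$ be a closed disk centered at $v_0=h^{-1}(0)$. For a unit vector $e$, the cost $-\langle e,x\rangle$ has value $-\max\{1,\langle e,q(u)\rangle\}$ at $u\ne0$. For each integer $\kappa$, the set of those $e$ whose value function is $\kappa$-Lipschitz on $V$ after composition with $h$ is closed. These sets cover the circle. By Baire's theorem, one $\kappa$ serves for all $e$ with polar angle in some open interval $I$. Fix a nondegenerate compact interval $I'\subset I$.

Let $u=h(v)$ have polar angle $\vartheta(u)\in I'$ and small modulus $r>0$. Put $\phi=r^\beta/2$, and let $e_\pm$ have angles $\vartheta(u)\pm\phi\in I$. Then $\langle e_\pm,q(u)\rangle>1$, so both functions $\langle e_\pm,q\circ h\rangle$ are $\kappa$-Lipschitz near $v$. Subtracting them gives, for $v'$ near $v$,

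$$
\sin\phi\;\big|\sin\big(\vartheta(h(v'))-\vartheta(u)\big)\big|\le\kappa|v'-v|.
$$

Thus the pointwise Lipschitz constant of $\vartheta\circ h$ at $v$ is at most $3\kappa r^{-\beta}$.

On a small circle $|v-v_0|=R$, the Hölder assumption gives $|h(v)|\ge C^{-1}R^{1/\beta'}$. The image of this circle winds once around $0$, so along some subarc its polar angle crosses $I'$. Hence the length of $I'$ is at most $CR^{1-\beta/\beta'}$. Letting $R\to0$ gives $\beta'\le\beta$. □

**Example 3.9** (convexity is needed in part (b)). With the same $U$ and $q$, let $S(0)=\mathbb B$ and $S(u)=\mathbb B\cup\{q(u)\}$. This mapping is continuous and semialgebraic. Let $f$ be the indicator of its graph. No homeomorphism $h$ of $\mathbb R^2$ makes $p_g\circ h$ locally Lipschitz for all $C^1$ costs $g(x)$. In particular, none makes $S\circ h$ locally sub-Lipschitz.

**Detail.** Suppose that $h$ exists, and take $v_0$ and $V$ as above. Let $E$ be the Banach space of $C^1$ functions on $\mathbb R^2$ that vanish on $\mathbb B$ and have finite norm $\|g\|=\sup|\nabla g|$. For $g\in E$ we have $p_g-p_{-g}=g\circ q$ on $U\setminus\{0\}$. By the uniform boundedness principle, there is $\kappa$ such that $g\circ q\circ h$ is $\kappa\|g\|$-Lipschitz on $V\setminus\{v_0\}$ for all $g\in E$.

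Fix a smooth cutoff $\chi$ that is supported in $\mathbb B$ and equals $1$ near $0$. For $|e|=1$, $|z|>1$ and $0<\varepsilon<|z|-1$, the functions

$$
g(x)=\langle e,x-z\rangle\,\chi\big((x-z)/\varepsilon\big)
$$

form a bounded subset of $E$. Hence $q\circ h$ is locally Lipschitz on $V\setminus\{v_0\}$ with one common constant. It thus maps the circle $|v-v_0|=R$ to a loop of length at most $CR$. But this loop winds around $\mathbb B$, so its length is at least $2\pi$. This is impossible for small $R$. □

Semialgebraicity cannot simply be dropped either. Let $f$ be the indicator of the graph of a Hölder function on $[0,1]$ with unbounded variation, and let $g(u,x)=x$. Then $p_g$ is that function, and no homeomorphism of $\mathbb R$ makes it Lipschitz.

## 4. Examples

We begin with the model of [13, Section 4]:

$$
\min f_0(w,x),\qquad Ax=b-u,\quad x\in D.
$$

There $D$ is polyhedral, and the value is shown to be locally Lipschitz when $f_0$ is locally Lipschitz and $\ker A\cap D^\infty=\{0\}$. Here $D^\infty$ is the horizon cone. After a change of parameters, the same conclusion holds for sets defined by convex polynomials, up to the boundary of the set of feasible parameters.

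**Proposition 4.1** (*convex polynomial constraints*). *Let $D=\{x\mid f_i(x)\le0,\ i=1,\dots,s\}$ be nonempty, with the $f_i$ convex polynomials. Suppose that $\ker A\cap D^\infty=\{0\}$, and let*

$$
S(u)=\{x\in D\mid Ax=b-u\},\qquad U=\operatorname{dom}S.
$$

*There is a change of parameters $h$ such that $S\circ h$ is Lipschitz in the Hausdorff distance on bounded subsets of $h^{-1}(U)$. Consequently, for every locally Lipschitz $f_0:\mathbb R^d\times\mathbb R^n\to\mathbb R$, the function*

$$
(w,v)\mapsto\min\{f_0(w,x)\mid x\in S(h(v))\}
$$

*is locally Lipschitz on $\mathbb R^d\times h^{-1}(U)$.*

**Proof:** An unbounded sequence $x^\nu\in S(u^\nu)$ with $u^\nu$ bounded would yield a unit vector in $\ker A\cap D^\infty$. So $S$ is locally bounded. Since its graph is closed, $U$ is closed and $S$ is outer semicontinuous.

Inner semicontinuity is classical [1]; we recall the argument. Let $u^\nu\to\bar u$ in $U$, and let $\bar x$ be in the relative interior of $S(\bar u)$. Choose $x^\nu\in S(u^\nu)$. Any subsequence has a further subsequence along which $x^\nu\to x^*\in S(\bar u)$. The points $x^\nu+\bar x-x^*$ then tend to $\bar x$ and satisfy the linear equations for $u^\nu$. Eventually they also satisfy every inequality that is strict at $\bar x$.

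If $f_i(\bar x)=0$, convexity makes $f_i$ constant on $S(\bar u)$. When $x^*\ne\bar x$, the polynomial $f_i$ is then constant on the line through these two points. Being convex, it is invariant under translations along that line. Thus $x^\nu+\bar x-x^*\in S(u^\nu)$ eventually. Since the relative interior is dense in $S(\bar u)$, the mapping $S$ is continuous on $U$.

Now apply Propositions 2.5 and 3.4 to $F(u,z)=d(z,S(u))$. For subsets of $\rho\mathbb B$, the distance $\boldsymbol d_\rho$ is the Hausdorff distance, and both assertions follow. □

For nonconvex constraints, a topological condition takes the place of the usual condition on gradients.

**Proposition 4.2** (*general polynomial inequalities*). *Let $U$ be nonempty, closed and semialgebraic, and let $f_1,\dots,f_s$ be polynomials. Suppose that*

$$
S(u)=\{x\mid f_i(u,x)\le0,\ i=1,\dots,s\}
$$

*is locally bounded on $U$, and that for each $u\in U$ it is nonempty and is the closure of the set where all the inequalities are strict. Then one change of parameters $h$ makes*

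$$
v\mapsto\min\{g(h(v),x)\mid x\in S(h(v))\}
$$

*locally Lipschitz on $h^{-1}(U)$ for every $C^2$ function $g$.*

**Proof:** Strictly feasible points remain feasible under small changes of $u$, so $S$ is inner semicontinuous on $U$. Its graph over $U$ is closed. Apply Theorem 3.5(a) to the indicator of this graph. Local boundedness makes every $C^2$ cost admissible. □

The motivation given in [13] was to bound the error caused by replacing the probability measure of a stochastic program. The form of $\Psi$ in Definition 3.1 yields such bounds in the original parameters. Let $W_r$ denote the Wasserstein distance of order $r$.

**Proposition 4.3** (*error bounds for expected values*). *Let $f$ and $h$ be as in Theorem 3.5, let $\beta=\alpha/(2-\alpha)$, and let $K\subset U$ be compact. Let $g$ be a cost covered by that theorem, and let $\kappa_g$ be a Lipschitz constant of $p_g\circ h$ on $h^{-1}(K)$. For probability measures $\mu,\mu'$ on $K$, put*

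$$
e_g(\mu,\mu')=\Big|\int p_g\,d\mu-\int p_g\,d\mu'\Big|.
$$

(a) *For each integer $k\ge1$ there are at most $k$ points of $K$, independent of $g$ and $\mu$, with the following property. Every $\mu$ admits a measure $\mu'$ on these points, independent of $g$, such that*

$$
e_g(\mu,\mu')\le C\kappa_g\,k^{-1/m}.
$$

(b) *If $\mu$ has a Lebesgue density bounded by $M$ and $r>1/\beta$, then every $\mu'$, discrete or not, satisfies*

$$
e_g(\mu,\mu')\le C\kappa_g\,M^{1-1/r}\,W_r(\mu,\mu').
$$

*The constants depend only on $h$, $K$ and, in* (b), *on $r$.*

**Proof:** With $\Psi=h^{-1}$ we have $|p_g(u)-p_g(u')|\le\kappa_g|\Psi(u)-\Psi(u')|$ on $K$.

For (a), partition the bounded set $\Psi(K)\subset\mathbb R^m$ into at most $k$ nonempty Borel sets of diameter at most $Ck^{-1/m}$. Choose one point in the preimage of each set, and move the $\mu$-mass of that preimage to it.

For (b), use the inequality $|t^{\langle\beta\rangle}-t'^{\langle\beta\rangle}|\le2|t|^{\beta-1}|t-t'|$, valid for $t\ne0$. For almost every $u$ and all $u'$, it gives

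$$
|\Psi(u)-\Psi(u')|\le\Lambda(u)\,|u-u'|,\qquad \Lambda=C\Big(1+\sum_y|y|^{\beta-1}\Big).
$$

The sum runs over the Lipschitz coordinates occurring in $\Psi$. A bi-Lipschitz change of variables in each term shows that $\Lambda\in L^{r'}(K)$ whenever $(1-\beta)r'<1$. For the conjugate exponent $r'=r/(r-1)$, this condition says exactly that $r>1/\beta$. Integrate against an optimal coupling of $\mu$ and $\mu'$ and apply Hölder's inequality. □

The direct use of Hölder continuity gives only the orders $k^{-\alpha/m}$ and $W_r^\alpha$. Moreover, the bound in (b) is unchanged when both measures are translated by the same vector and remain on $K$. It is therefore uniform over the first-stage decisions of a two-stage program in which these decisions translate the random parameter within $K$. In the setting of Proposition 4.1 or 4.2, with a bounded density, the error in the optimal value is thus linear in $W_r$ for $r>1/\beta$, even if the second-stage problems fail the Slater or Mangasarian–Fromovitz condition.
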